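\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{A cube-root law for the deterministic evaluation complexity of complex absolute value type equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inexact Picard methods for the absolute value equation $Ax-|x|=b$ in $\C^n$ apply equally to $Ax-\phi(x)=b$, where $\phi$ acts componentwise and each component is $1$-Lipschitz. When $\|A^{-1}\|_2\le 1-1/\kappa$, their theory gives of order $\kappa$ evaluations of $\phi$ per digit. We determine, up to logarithmic factors, how many evaluations a deterministic method needs in high dimension when $A$ is known and $\phi$ is available only through its values. The answer is $\kappa^{1/3}$. A new method, which solves convex quadratic programs between evaluations, reduces the error by a factor $\varepsilon$ with $O(\kappa^{1/3}\log^2(n\kappa)\log(\kappa/\varepsilon))$ evaluations. Conversely, in a dimension polynomial in $\kappa$, every deterministic method needs $\Omega(\kappa^{1/3})$ evaluations to reach relative error $1/3$, even if $A$ is non-Hermitian positive definite and $\phi$ is a small phase perturbation of the modulus. For real equations, polylogarithmically many evaluations suffice.
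\end{abstract}

\section{Introduction}\label{S1}

This paper is concerned with equations of the form
\begin{equation}\label{eq}
Ax-\phi(x)=b,\qquad \phi(x)=(\phi_1(x_1),\dots,\phi_n(x_n))^T,
\end{equation}
where $A\in\C^{n\times n}$, $b\in\C^n$ and $\phi_j:\C\to\C$. Throughout we assume that
\begin{equation}\label{ass}
|\phi_j(z)-\phi_j(z')|\le|z-z'|,\qquad \|A^{-1}\|_2\le\eta,\qquad \tfrac12\le\eta<1,
\end{equation}
and we put $\kappa=1/(1-\eta)$. The choice $\phi_j(z)=|z|$ gives the absolute value equation (AVE), whose real form is closely tied to linear complementarity \cite{MM,Rohn}. For general $\phi$, (\ref{eq}) is a weakly nonlinear system of the kind studied by Bai and Yang \cite{BY}.

Under (\ref{ass}) there is a unique solution $x^*$, and the Picard iteration
\[
x^{(k+1)}=A^{-1}\bigl(\phi(x^{(k)})+b\bigr)
\]
converges to it with factor $\eta$; see \cite{RHF} for the AVE. Inexact versions replace the solve with $A$ by a few steps of a splitting method. The Picard-HSS method \cite{BY,Sal} uses the Hermitian and skew-Hermitian splitting. The Picard-SHSS method of Miao, Xiong and Wen \cite{MXW}, which is our starting point, uses its single-step form. It is analyzed there for the complex AVE with $A$ non-Hermitian positive definite and $\|A^{-1}\|_2<1$. These methods make an outer step cheaper, but the proved outer factor is never below $\eta$. Thus they are guaranteed to gain a digit only after of order $\kappa$ evaluations of the nonlinearity.

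We ask how far this number can be reduced by any method. A \emph{method} knows $A$, $b$ and $\eta$, and may compute freely with them. It learns about $\phi$ only by \emph{evaluations}, each of which returns the whole vector $\phi(x)$ at a chosen point $x$. A \emph{round} is a batch of evaluations whose points are all chosen before any of their values is seen. The Picard-type methods above are of this kind, as are Anderson acceleration and secant methods. Under (\ref{ass}) we prove the following.
\begin{itemize}
\item[(i)] A deterministic method reduces the error by a factor $\varepsilon$ with $O(\kappa^{1/3}\log^2(n\kappa)\log(\kappa/\varepsilon))$ evaluations. For real equations it needs only $O(\log(n\kappa)\log(\kappa/\varepsilon))$.
\item[(ii)] If $n$ is at least a fixed polynomial in $\kappa$, a deterministic method that guarantees relative error $1/3$ with $N$ evaluations in $M$ rounds must have $N^2M=\Omega(\kappa)$. In particular $N=\Omega(\kappa^{1/3})$. The hard problems satisfy both assumptions on $A$ made in \cite{MXW}.
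\item[(iii)] The method in (i) attains this tradeoff between evaluations and rounds, up to logarithmic factors, in the whole range $M\le\kappa^{1/3}$.
\end{itemize}
So the order $\kappa$ is far from optimal. Moreover the real and the complex problem, which have the same Picard theory, differ exponentially in their dependence on $\kappa$.

These statements count evaluations and not arithmetic. Our method solves one convex quadratic program per round, which we assume is done exactly. The lower bound concerns an unknown $\phi$, and does not restrict methods that are told that $\phi$ is exactly the modulus.

For a general Euclidean contraction given as a black box, of order $\kappa$ evaluations are necessary in high dimension \cite{Nem,PR}. Those lower bounds hide a matrix from the method, so they do not apply to (\ref{eq}) with $A$ known. Ellipsoid-type methods need a number of evaluations that is logarithmic in $\kappa/\varepsilon$ but proportional to $n$ \cite{HKS}, and for general contractions this is nearly sharp \cite{OC}. In convex minimization, separable structure is known to reduce the oracle cost. This was shown by Hochbaum and Shanthikumar \cite{HS} for functions of one variable, and by Dong et al.\ \cite{Dong} for functions of few variables, counting sequential calls to single terms. The real case of (i) is in the spirit of \cite{HS} and is included for contrast. We know of no earlier result that gives either bound in the complex case.

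Several tools are classical. The method is a cutting plane method \cite{Kelley} with a proximal term \cite{Rock}. Its cuts define a Fitzpatrick function \cite{Fitz}, and their averages are accuracy certificates in the sense of \cite{NOR}. Distributions of query points are also central in recent work on $\ell_1$-contractions \cite{CD}. Identity (\ref{kir}) below is the one behind Kirszbraun's theorem \cite{Kir}. The lower bound uses a resisting oracle \cite{NY} and the standard construction of variables with limited independence \cite{Joffe}. The new ingredients are the choice of evaluation points from two centers and the family of hard problems.

Section~\ref{S2} describes the method and proves its convergence. Section~\ref{S3} constructs the hard problems and proves the lower bound.

\section{The two-center cutting plane method}\label{S2}

We first fix some notation. The symbol $\|\cdot\|$ denotes the Euclidean norm, $t^+=\max\{t,0\}$, and $\C^n$ is regarded as a real space when we speak of affine or concave functions. Put $f_j=\phi_j+b_j$, so that $(Ax^*)_j=f_j(x_j^*)$. Once $f_j(\xi)$ is known, so is the \emph{cut}
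\[
q_{j,\xi}(x)=|x_j-\xi|^2-\eta\,|(Ax)_j-f_j(\xi)|^2 .
\]
By (\ref{ass}),
\begin{equation}\label{pos}
q_{j,\xi}(x^*)\ge\frac{|x_j^*-\xi|^2}{\kappa},\qquad
g_j(\xi,\xi'):=|\xi-\xi'|^2-\eta\,|f_j(\xi)-f_j(\xi')|^2\ge0 .
\end{equation}

A \emph{mixture} $\mu=(\mu_1,\dots,\mu_n)$ consists of finitely supported probability measures $\mu_j$ on points where $f_j$ is known. For mixtures $\mu$ and $\nu$ define
\[
W_\mu(x)=\sum_j\int q_{j,\xi}(x)\,d\mu_j(\xi),\qquad
V_\mu(x)=\sum_j\int|x_j-\xi|^2d\mu_j(\xi),
\]
\[
G(\mu,\nu)=\sum_j\iint g_j\,d\mu_j\,d\nu_j .
\]
The form $G$ is symmetric, bilinear and nonnegative. All three quantities depend on $\mu_j$ only through the means of $\xi$, $f_j(\xi)$, $|\xi|^2$ and $|f_j(\xi)|^2$, that is, through six real numbers. By Carath\'eodory's theorem we may, and always do, reduce each $\mu_j$ to at most seven atoms.

The quadratic part of $W_\mu$ does not depend on $\mu$. It is
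\begin{equation}\label{quad}
\|x\|^2-\eta\|Ax\|^2\le(1-1/\eta)\|x\|^2\le-\|x\|^2/\kappa .
\end{equation}
Hence $W_\mu$ has a unique maximizer $x_\mu$. We call $\Gamma(\mu)=W_\mu(x_\mu)$ the \emph{gap} of $\mu$. It gives a computable error bound.

\begin{lemma}\label{L1}
For every mixture $\mu$ and every $x$,
\[
W_\mu(x)\le\Gamma(\mu)-\frac{\|x-x_\mu\|^2}{\kappa},\qquad
\|x_\mu-x^*\|^2+V_\mu(x^*)\le\kappa\,\Gamma(\mu),\qquad
G(\mu,\mu)\le2\Gamma(\mu).
\]
\end{lemma}

\begin{proof}
The first inequality follows from (\ref{quad}). The second follows from the first at $x=x^*$, since $W_\mu(x^*)\ge V_\mu(x^*)/\kappa$ by (\ref{pos}). For the third, let $\bar x_j$ and $\bar y_j$ be the means of $\xi$ and $f_j(\xi)$ under $\mu_j$. Then
\[
W_\mu(x)=\|x-\bar x\|^2-\eta\|Ax-\bar y\|^2+\tfrac12G(\mu,\mu),
\]
and we take $x=A^{-1}\bar y$.
\end{proof}

One outer step of the method halves the gap by means of $T$ inner steps, where $T$ is an integer with $1\le T\le\kappa$. The other parameters are
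\[
\delta=\frac1{20},\qquad \beta=2\delta,\qquad P=\Bigl\lceil\sqrt{240\kappa/T}\,\Bigr\rceil\ge16,\qquad \omega=\frac8{P^2}.
\]
Given $0<h<R$, let $\Lambda$ consist of $0$ and the numbers $\frac h4(1+\frac\delta2)^l$, $l=0,1,\dots$, up to the first one that exceeds $2PR$. For $p_0,p_1\in\C$ define a \emph{fan} and a \emph{grid} by
\begin{align*}
\mathcal F(p_0)&=\{p_0+\lambda e^{2\pi il/(7P)}:\ \lambda\in\Lambda,\ 0\le l<7P\},\\
\mathcal G(p_0,p_1)&=\{p_1+(\pm\lambda\pm i\lambda')e^{i\arg(p_0-p_1)}:\ \lambda,\lambda'\in\Lambda\},
\end{align*}
with independent signs and $\arg0=0$. Fans are large and are evaluated once per outer step. Grids are small and are renewed at every inner step.

\medskip
\noindent{\bf The two-center cutting plane method}: {\it Given $x^{(0)}\in\C^n$, evaluate $\phi(x^{(0)})$ and let $\sigma$ be the mixture concentrated at $x^{(0)}$. For $k=0,1,2,\dots$ proceed as follows.
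\begin{itemize}
\item[(a).] Set $\mu^0=\sigma$, $\Gamma=\Gamma(\mu^0)$ and $c=x_{\mu^0}$. If $\Gamma=0$, stop with $x^*=c$. Otherwise set $R=3\sqrt{\kappa T\Gamma}$ and $h=\sqrt{\Gamma/(50n)}$. Let $D_j$ consist of $c_j$ and the fans $\mathcal F(p_0)$ of all atoms $p_0$ of $\mu_j^0$.
\item[(b).] For $t=0,\dots,T-1$, add to $D_j$ the grids $\mathcal G(p_0,p_1)$ for all atoms $p_0$ of $\mu_j^0$ and $p_1$ of $\mu_j^t$. Evaluate every $\phi_j$ at the new points of $D_j$. Put
\begin{align*}
\Phi_t(x;\mu,\nu)&=\bigl(W_\mu+W_\nu+\omega V_\mu-\beta W_{\mu^0}-\beta W_{\mu^t}-\omega V_{\mu^t}\bigr)(x),\\
F_t(x)&=\min_{\mu,\nu}\Phi_t(x;\mu,\nu),
\end{align*}
where $\mu_j$ and $\nu_j$ range over the probability measures on $D_j$. Choose such mixtures $\mu^{t+1},\nu^{t+1}$ with
\begin{equation}\label{mm}
\max_x\Phi_t(x;\mu^{t+1},\nu^{t+1})=\max_xF_t(x).
\end{equation}
\item[(c).] Set $\sigma=\sigma^T$ and $x^{(k+1)}=x_\sigma$, where, with $m_t=T+(2-2\beta)t$,
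\begin{equation}\label{sig}
m_t\sigma^t=\bigl(T-\beta(t+1)\bigr)\mu^0+\beta\mu^t+\sum_{s=1}^t\bigl((1-\beta)\mu^s+\nu^s\bigr).
\end{equation}
\end{itemize}}

The weights in (\ref{sig}) are positive and add up to $m_t$, so $\sigma^t$ is a mixture. The function $F_t$ is the sum of $2-2\beta$ times the form (\ref{quad}), an affine function, and $2n$ minima of finitely many affine functions. Its maximization is therefore a convex quadratic program. At the maximizer, zero is a supergradient. This gives, for each of the $2n$ minima, a convex combination of its active pieces such that the resulting concave quadratic is stationary there. These combinations are mixtures satisfying (\ref{mm}).

The first of the next two lemmas says that any point can be moved almost onto an evaluation point by sliding it a little towards the two centers. The second shows that sliding costs only a small fraction of the old cuts.

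\begin{lemma}\label{L2}
Let $c,z,p_0,p_1\in\C$ with $|z-c|\le R$, and put $r=|z-p_1|$. There are $\xi\in\{c\}\cup\mathcal F(p_0)\cup\mathcal G(p_0,p_1)$ and $a_0,a_1\in[0,\delta]$ such that
\[
d:=|z+a_0(p_0-z)+a_1(p_1-z)-\xi|\le\max\{r/P,\,h\},\qquad |z-\xi|\le r/2+h .
\]
\end{lemma}

\begin{proof}
If $r\ge PR$, take $\xi=c$ and $a_0=a_1=0$. Let now $r<PR$. For $h/4\le\rho\le2PR$ the set $\Lambda$ meets $[\rho,(1+\frac\delta2)\rho]$. Consequently, for $h/2\le\rho\le2PR$ it meets $[(1-\delta)\rho,(1-\frac\delta2)\rho]$.

Suppose that $|p_0-p_1|\le r$, so that $\rho=|z-p_0|\le2r$. Take $a_1=0$. If $\rho\le h$, take $a_0=0$ and $\xi=p_0$. Otherwise choose $a_0\in[0,\delta]$ with $(1-a_0)\rho\in\Lambda$, and let $\xi$ be the point of $\mathcal F(p_0)$ nearest to $z+a_0(p_0-z)$. Then $d\le2r\pi/(7P)\le r/P$ and $|z-\xi|\le2\delta r+r/P\le r/2$.

Suppose that $|p_0-p_1|>r$. After a translation and a rotation, $p_1=0$ and $p_0>r$ is real. With $a=a_0+a_1$, the point to be approximated is $(1-a)z+a_0p_0$. Choose $a\in[\frac\delta2,\delta]$ so that $(1-a)|\Im z|$ belongs to $\Lambda$ or is at most $h/2$. Put $s=(1-a)\Re z$. If $|s|\le h/2$, take $a_0=0$. Otherwise $[s,s+\frac\delta2|s|]$ contains a point of $\pm\Lambda$. Write it as $s+a_0p_0$; then $a_0p_0\le\delta r/2$ and $0\le a_0\le\delta/2\le a$. Now each coordinate of $(1-a)z+a_0p_0$ lies in $\pm\Lambda$ or is at most $h/2$ in absolute value. Replacing coordinates of the second kind by zero gives $\xi\in\mathcal G(p_0,p_1)$ with $d\le h$ and $|z-\xi|\le\frac32\delta r+h$.
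\end{proof}

\begin{lemma}\label{L3}
In step {\rm(b)}, for all $x$ with $\|x-c\|\le R$,
\[
F_t(x)\le E_t:=\beta^2G(\mu^0,\mu^t)+\beta\Gamma .
\]
\end{lemma}

\begin{proof}
Fix $j$ and atoms $p_0$ of $\mu_j^0$ and $p_1$ of $\mu_j^t$. Write $z=x_j$, $q_\zeta=q_{j,\zeta}(x)$, $q_0=q_{p_0}$, $q_1=q_{p_1}$ and $g=g_j(p_0,p_1)$. Take $\xi,a_0,a_1,d,r$ from Lemma~\ref{L2}, applied with center $c_j$, and put $a_2=1-a_0-a_1\ge\frac12$.

Every quadratic form $Q$ satisfies
\begin{equation}\label{kir}
\sum_{l=0}^2a_lQ(X_l-Z)=Q\Bigl(\sum_{l=0}^2a_lX_l-Z\Bigr)+\sum_{l<l'}a_la_{l'}Q(X_l-X_{l'}).
\end{equation}
Apply this with $Q(z,y)=|z|^2-\eta|y|^2$, $X_l=(p_l,f_j(p_l))$ for $l=0,1$, $X_2=(x_j,(Ax)_j)$ and $Z=(\xi,f_j(\xi))$. On the left, the terms with $l=0,1$ are nonnegative by (\ref{pos}). On the right, the first term is at most $d^2$. Dividing by $a_2$ gives
\[
q_\xi\le\delta(q_0^++q_1^+)+e,\qquad e=2\delta^2g+2d^2 .
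\]

Let $q_{\min}=\min_{\zeta\in D_j}q_\zeta$, and note that $p_0,p_1,\xi\in D_j$. We claim that
\[
q_\xi+q_{\min}\le\beta(q_0+q_1)+2e .
\]
If $q_{\min}\ge0$, this follows from $q_{\min}\le q_\xi$. If $q_{\min}<0$, then $q_l^+\le q_l-q_{\min}$, so
\[
q_\xi\le\beta(q_0^++q_1^+)+2e\le\beta(q_0+q_1)-2\beta q_{\min}+2e,
\]
and the claim follows because $2\beta\le1$.

By Lemma~\ref{L2}, $4d^2\le\omega r^2/2+4h^2$ and $\omega|z-\xi|^2\le\omega r^2/2+h^2$. Therefore
\[
\min_{\zeta\in D_j}\bigl(q_\zeta+\omega|z-\zeta|^2\bigr)+q_{\min}\le\beta(q_0+q_1)+\beta^2g+\omega|z-p_1|^2+5h^2 .
\]
The left side does not depend on $p_0$ or $p_1$. Average over $\mu_j^0\otimes\mu_j^t$, sum over $j$, and use $5nh^2=\beta\Gamma$.
\end{proof}

We can now state the convergence theorem.

\begin{theorem}\label{T1}
Assume {\rm(\ref{ass})}, let $T$ be an integer with $1\le T\le\kappa$, and put $L=\ln(2n\kappa)$. For every $x^{(0)}$, the two-center cutting plane method, with its quadratic programs solved exactly, satisfies
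\[
\|x^{(k)}-x^*\|\le2^{1-k/2}\,\kappa\,\|x^{(0)}-x^*\| .
\]
Each outer step uses $O(\sqrt{\kappa/T}\,L+TL^2)$ evaluations of $\phi$ in $T$ rounds. For $T=\lceil\kappa^{1/3}\rceil$ this is $O(\kappa^{1/3}L^2)$.

If $A$, $b$ and $x^{(0)}$ are real and $\phi_j:\R\to\R$, the method can be run in $\R^n$ with $T=1$, the same error bound, and $O(L)$ evaluations per outer step.
\end{theorem}

\begin{proof}
Consider one outer step. We show by induction on $t$ that $\max_xF_t(x)\le E_t$ for $t<T$. Let $0\le t\le T$, and suppose that this holds for all indices $s<t$. By (\ref{mm}), on the whole space,
\[
W_{\mu^{s+1}}+W_{\nu^{s+1}}+\omega V_{\mu^{s+1}}\le\beta W_{\mu^0}+\beta W_{\mu^s}+\omega V_{\mu^s}+E_s\qquad(s<t).
\]
Summing and using (\ref{sig}), we obtain
\[
m_tW_{\sigma^t}+\omega V_{\mu^t}\le TW_{\mu^0}+\omega V_{\mu^0}+\sum_{s<t}E_s .
\]
Lemma~\ref{L1} gives $W_{\mu^0}(x)\le\Gamma-\|x-c\|^2/\kappa$ and
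\[
V_{\mu^0}(x)\le3\bigl(V_{\mu^0}(x^*)+\|x^*-c\|^2+\|x-c\|^2\bigr)\le3\kappa\Gamma+3\|x-c\|^2 .
\]
Since $3\omega\kappa\le\beta T$, it follows that $TW_{\mu^0}+\omega V_{\mu^0}\le(1+\beta)T\Gamma$. With $S_t=\sum_{s=0}^tG(\mu^0,\mu^s)$ we thus have
\begin{equation}\label{K}
m_tW_{\sigma^t}+\omega V_{\mu^t}\le K_t:=1.2\,T\Gamma+S_t/100 .
\end{equation}

Next we bound $S_t$. In (\ref{sig}) the weight of $\mu^0$ is at least $0.8T$, and that of each $\mu^s$ with $1\le s\le t$ is at least $0.9$. Using Lemma~\ref{L1}, (\ref{K}) and $m_t\le3T$, we find
\[
0.64\,TS_t\le m_t^2\,G(\sigma^t,\sigma^t)\le2m_t^2\,\Gamma(\sigma^t)\le6TK_t .
\]
Hence $S_t\le10K_t$, and the definition of $K_t$ yields
\begin{equation}\label{K2}
K_t\le\tfrac43T\Gamma .
\end{equation}

Let $t<T$. All cuts are nonnegative at $x^*$, so (\ref{sig}) and (\ref{K}) give
\[
F_t(x^*)\ge-\bigl(\beta W_{\mu^0}+\beta W_{\mu^t}+\omega V_{\mu^t}\bigr)(x^*)\ge-K_t .
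\]
Also $E_t\le K_t/10+\Gamma/10$. Let $\hat x$ maximize $F_t$ over the ball $\|x-c\|\le R$. This ball contains $x^*$, because $\|x^*-c\|\le\sqrt{\kappa\Gamma}$. Since $F_t(x)+\|x\|^2/\kappa$ is concave, Lemma~\ref{L3} gives
\[
\|\hat x-x^*\|^2\le\kappa\bigl(F_t(\hat x)-F_t(x^*)\bigr)\le\kappa(E_t+K_t)<4\kappa T\Gamma .
\]
Thus $\|\hat x-c\|<R$. So $\hat x$ is a global maximizer of the concave function $F_t$, and $\max_xF_t(x)\le E_t$. This completes the induction.

For $t=T$ we have $m_T=2.8\,T$, and (\ref{K}) and (\ref{K2}) give $\Gamma(\sigma^T)\le\Gamma/2$. Every outer step therefore halves the gap.

To bound the initial gap, let $x'=A^{-1}(\phi(x^{(0)})+b)$ and $r_0=\|x'-x^{(0)}\|\le2\|x^{(0)}-x^*\|$. For the initial mixture, with $s=\|x-x'\|$,
\[
W_\sigma(x)\le(s+r_0)^2-s^2/\eta\le\kappa r_0^2 .
\]
The error bound now follows from Lemma~\ref{L1}.

Finally, $R/h=3\sqrt{50n\kappa T}$, so $|\Lambda|=O(L)$. Each $D_j$ consists of one point, at most $7$ fans of size $O(PL)$, and at most $49T$ grids of size $O(L^2)$. One evaluation of $\phi$ supplies one value for every $j$, which gives the stated count. In the real case take $\mathcal F(p_0)=p_0\pm\Lambda$ and $\mathcal G(p_0,p_1)=p_1\pm\Lambda$. These are the only fan and grid points used in the proof of Lemma~\ref{L2} when all data are real, and the rest is unchanged.
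\end{proof}

\section{Worst-case problems}\label{S3}

In this section we show that the power $\kappa^{1/3}$ cannot be lowered. We call $\varphi:\C\to\C$ a \emph{twisted modulus} if
\[
\varphi(re^{i\vartheta})=re^{i\psi(\vartheta)}\qquad(r\ge0),
\]
where $\psi$ is a real function on the circle that is $1$-Lipschitz for the angular distance. By the law of cosines, such a map is $1$-Lipschitz. For $\psi=0$ it is the modulus.

\begin{theorem}\label{T2}
There is an absolute constant $C$ with the following property. For all integers $1\le M\le N$ there exist $n\le CN^{61}$, a vector $b\in\C^n$, and a non-Hermitian positive definite matrix $A\in\C^{n\times n}$ with
\[
\|A^{-1}\|_2\le1-\frac1{CN^2M},
\]
such that every deterministic method using at most $N$ evaluations in at most $M$ rounds returns, for some $\phi$, a vector $x$ with $\|x-x^*\|>\frac13\|x^*\|$. Each $\phi_j$ can be taken to be a twisted modulus with $\bigl|\phi_j(z)-|z|\bigr|\le|z|/N$.
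\end{theorem}

The system is a chain of stages. In each stage the solution is concentrated on one of many overlapping sets of coordinates, which we call lines. A coordinate belongs to about $N$ lines, up to a constant factor, and has a different argument for each. Small twists at the arguments of the active line select the active line of the next stage. A method that does not know the active line mostly evaluates at the wrong arguments, and so advances by one stage per round. Twists of size $1/N$ can pass on the whole signal because a feedback loop amplifies it by a factor of order $N$. This loop accounts for the factor $N^2$.

\begin{proof}
The notation of this proof is independent of Section~\ref{S2}. Let $K\ge400$ be a large absolute integer; constants in $O(\cdot)$ do not depend on it. Put
\[
P=KN,\quad \alpha=\frac1{2P},\quad \gamma=\sqrt{1-\alpha^2},\quad T=10(M+1),\quad \theta=1-\frac{\alpha^2}{100T}.
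\]
Let $m=2^\ell$ be the least power of two that is at least $P^{10}$, and let $p=P/m$. Then
\begin{equation}\label{small}
p=O(\alpha^9),\qquad mp^2=O(\alpha^8),\qquad T\alpha^2=O(K^{-2}),
\end{equation}
and $(\ell+1)\alpha^2\le0.1$ for large $K$.

\smallskip
\noindent\emph{Step 1: the lines.}
Number the elements of the field $\mathbb F$ of order $m$ by $0,\dots,m-1$. Give $\Omega=\mathbb F^6$ the uniform probability, and give functions on $\Omega$ the inner product $\langle y,y'\rangle=\E\,\bar yy'$. For $u,v\in\mathbb F$ and $w\in\Omega$, let $a_u(w)$ be the number of $w_1+w_2u$. Let $c_v(w)=\pm1$ according to the parity of the number of $w_3+w_4v+w_5v^2+w_6v^3$. By polynomial interpolation, the $a_u$ are uniform and pairwise independent, and the $c_v$ are uniform and $4$-wise independent. The two families are independent of each other.

The \emph{line} $u$ is the set $\Omega_u=\{a_u<P\}$, of probability $p$. Put
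\[
\chi_u=\frac{1_{\Omega_u}}{\sqrt p},\qquad e_u=\chi_ue^{2\pi ia_u/P},\qquad k_u=\frac{\chi_u-\sqrt p}{\sqrt{1-p}} .
\]
The functions $e_u$ and $k_u$ have mean zero and norm one. Hence each of the families $(e_u)_u$, $(k_u)_u$ and $(k_uc_v)_{u,v}$ is orthonormal. Direct calculation gives
\begin{equation}\label{cross}
k_u\chi_u=\sqrt{1-p}\,\chi_u^2,\qquad \|k_u-\chi_u\|^2\le2p,\qquad \E\,|k_{u'}|\chi_u\le2p\quad(u'\ne u).
\end{equation}

\smallskip
\noindent\emph{Step 2: a real-linear system.}
There are $T$ stages. Each has unknowns $z,z'\in\C^\Omega$. For every $v\in\mathbb F$ it also has a complete binary tree with leaves indexed by $u\in\mathbb F$, with one unknown at each internal vertex. Twisted moduli are positively homogeneous, so the normalized norm on $\C^\Omega$ only amounts to a rescaling of the unknowns.

The nonlinearity is the modulus on $z'$ and on the trees, and a twisted modulus, chosen in Step 3, on each coordinate of $z$. We call its values \emph{outputs}. Let $y$ and $y'$ be the outputs of $z$ and $z'$. Let $s_u$ be the output of the root of tree $u$ in the preceding stage. In the first stage, $s$ is instead the constant coordinate vector of a fixed element $u_1$. The equations are
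\begin{align}
z&=\theta\sum_u\bigl(\gamma\langle k_u,\Re y'\rangle+\alpha\Re s_u\bigr)e_u,\label{e1}\\
z'&=\theta\Bigl(y-i\sum_{u,v}r_{uv}k_uc_v\Bigr),\qquad r_{uv}:=\langle k_uc_v,\Im y\rangle .\label{e2}
\end{align}
The unknown at an internal vertex equals $\theta(\Re o+i\Re o')$, where $o,o'$ are the outputs of its children. Here the output of leaf $u$ in tree $v$ means $r_{uv}$. Thus the root of tree $v$ has output $\theta^\ell(\sum_ur_{uv}^2)^{1/2}$.

Altogether this is a system $x=B_0\varphi(x)+d$, where $d$ and the real-linear map $B_0$ do not depend on the twists. By the Cauchy--Schwarz and Bessel inequalities, the right side of (\ref{e1}) has squared norm at most $\theta^2(\|y'\|^2+\|s\|^2)$. The right side of (\ref{e2}) has squared norm $\theta^2(\|y\|^2-\sum r_{uv}^2)$. Every output in a tree is used at most once. Therefore $\|B_0\|_2\le\theta$.

\smallskip
\noindent\emph{Step 3: the twists.}
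Let $u,v\in\mathbb F$, and let $Y\subset\Omega_u$ contain at least $11/12$ of $\Omega_u$. We claim that there is a real function $h$ with
\begin{equation}\label{h}
|h|\le4\cdot1_Y,\qquad \E[hc_{v'}\mid\Omega_u]=\delta_{vv'}\quad\text{for all }v'.
\end{equation}
For a real unit vector $(\zeta_{v'})$ put $Z=\sum_{v'}\zeta_{v'}c_{v'}$. Conditionally on $\Omega_u$ we have $\E Z^2=1$ and $\E Z^4\le3$, so $\E|Z|\ge1/\sqrt3$ by H\"older's inequality. Hence
\[
4\,\E\bigl[1_Y|Z|\mid\Omega_u\bigr]\ge4\Bigl(\frac1{\sqrt3}-\frac1{\sqrt{12}}\Bigr)>1 .
\]
The left side is the support function, at $\zeta$, of the compact convex set of all vectors $(\E[hc_{v'}\mid\Omega_u])_{v'}$ with $|h|\le4\cdot1_Y$. That set therefore contains the unit ball, which proves the claim.

Give the coordinate $z(w)$ the twist
\[
\psi_w(\vartheta)=\arcsin(\alpha h(w))\Bigl(1-\frac P\pi\operatorname{dist}\Bigl(\vartheta,\frac{2\pi a_u(w)}P\Bigr)\Bigr)^+ .
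\]
Since $|\arcsin(\alpha h)|\le\pi/P$, this function is $1$-Lipschitz and at most $1/N$ in absolute value. It vanishes unless $w\in Y$ and $\vartheta$ is at distance less than $\pi/P$ from $2\pi a_u(w)/P$. We call this arc the \emph{sector} of the pair $(u,w)$. We say that a stage with these twists \emph{leads from $u$ to $v$}.

\smallskip
\noindent\emph{Step 4: an approximate solution.}
Suppose that stage $t$ leads from $u_t$ to $u_{t+1}$ for $t=1,\dots,T$. Put
\[
\lambda_1=\frac{\theta\alpha}{1-\theta^2\gamma^2},\qquad \lambda_{t+1}=\varrho\lambda_t,\qquad \varrho=\frac{\theta^{\ell+1}\alpha^2}{1-\theta^2\gamma^2}.
\]
We have $\alpha^2\le1-\theta^2\gamma^2\le\alpha^2(1+\frac2{100T})$ and $\theta^{\ell+1}\ge1-\frac1{100T}$. Hence $1-\frac3{100T}\le\varrho\le1$ and
\begin{equation}\label{lam}
0.97\lambda_1\le\lambda_t\le\lambda_1\qquad(t\le T).
\end{equation}

Define a vector $\tilde x$ stage by stage. With $u=u_t$, $v=u_{t+1}$ and $\lambda=\lambda_t$, set
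\[
z=\lambda e_u,\qquad z'=\theta\lambda\chi_u\Bigl(\sqrt{1-\alpha^2h^2}+i\alpha(h-c_v)\Bigr).
\]
Fill the trees from their equations, using the value $\alpha\lambda$ at leaf $u$ of tree $v$ and zero at all other leaves. The only nonzero root output is then $\theta^\ell\alpha\lambda$, at tree $v$. The squared norm of the stage lies between $\lambda^2$ and $(2+\ell\alpha^2)\lambda^2\le2.1\lambda^2$.

We claim that
\begin{equation}\label{res}
\|\tilde x-B_0\varphi(\tilde x)-d\|=O(\alpha^4)\|\tilde x\| .
\end{equation}
The output of $z$ is $y=\lambda\chi_u(\sqrt{1-\alpha^2h^2}+i\alpha h)$. By (\ref{cross}) and (\ref{h}),
\[
r_{uv'}=\alpha\lambda\sqrt{1-p}\,\delta_{vv'} .
\]
For $u'\ne u$, the average of $k_{u'}\chi_uh$ over $(w_1,w_2)$ is at most $8p$ in absolute value. Bessel's inequality for the $c_{v'}$ then gives $\sum_{v'}r_{u'v'}^2\le64p^2\alpha^2\lambda^2$. By (\ref{small}), the array $r$ is within $O(\alpha^4\lambda)$ of the leaf values used above. Since also $\|k_u-\chi_u\|=O(\alpha^4)$, the tree equations and (\ref{e2}) hold up to $O(\alpha^4\lambda)$ in norm.

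The output of $z'$ is
\[
y'=\theta\lambda\chi_u\sqrt{1+\alpha^2(1-2hc_v)}=\theta\lambda\chi_u\bigl(1+\alpha^2(\tfrac12-hc_v)+O(\alpha^4)\bigr).
\]
By (\ref{small}), (\ref{cross}) and (\ref{h}),
\[
\langle k_u,y'\rangle=\theta\gamma\lambda+O(\alpha^4\lambda),\qquad \sum_{u'\ne u}\langle k_{u'},y'\rangle^2=O(mp^2\lambda^2)=O(\alpha^8\lambda^2).
\]
The right side of (\ref{e1}) is therefore $\theta(\theta\gamma^2\lambda+\alpha s_u)e_u$ up to $O(\alpha^4\lambda)$. Here $s_u=1$ for $t=1$, and $s_u=\theta^\ell\alpha\lambda_{t-1}$ otherwise. By the definition of $\lambda_t$, this expression equals $\lambda e_u$. Summing squares over the stages proves (\ref{res}).

\smallskip
\noindent\emph{Step 5: a positive definite complex matrix.}
Write $B_0y=B_1y+B_2\bar y$ with complex matrices $B_1,B_2$, and put
\[
H=\begin{pmatrix}B_1&B_2\\ \bar B_2&\bar B_1\end{pmatrix}.
\]
Then $H(y,\bar y)=(B_0y,\overline{B_0y})$. Every vector can be written as $(y,\bar y)+i(y',\bar y')$, with squared norm $2\|y\|^2+2\|y'\|^2$, so $\|H\|_2\le\theta$. Define a matrix $S$ of twice the order of $H$ by
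\[
S(\xi,\xi)=(H\xi,-H\xi),\qquad S(\xi,-\xi)=-(H^*\xi,H^*\xi).
\]
It is nonzero and skew-Hermitian, and $\|S\|_2\le\theta$. Let
\[
Jx=(x,\bar x,-x,-\bar x),\qquad
\phi(x_1,x_2,x_3,x_4)=\bigl(\varphi(x_1),\overline{\varphi(\bar x_2)},\varphi(-x_3),\overline{\varphi(-\bar x_4)}\bigr).
\]
Then $S\phi(Jx)=JB_0\varphi(x)$, and every component of $\phi$ is a twisted modulus of the required kind. Finally put
\[
A=(S+\alpha^4I)^{-1},\qquad b=AJd .
\]
We have $A+A^*=2\alpha^4AA^*$, so $A$ is non-Hermitian positive definite. For large $K$,
\begin{equation}\label{norm}
\|A^{-1}\|_2\le\theta+\alpha^4\le1-\frac{\alpha^2}{200T}\le1-\frac1{16000K^2N^2M}.
\end{equation}
The order of $A$ is $n\le12Tm^6\le240N(2K^{10}N^{10})^6$.

The equation $Ax-\phi(x)=b$ is equivalent to $x=(S+\alpha^4I)\phi(x)+Jd$. By (\ref{res}) and $\|\phi(x)\|=\|x\|$, the vector $J\tilde x$ satisfies the latter up to $O(\alpha^4)\|J\tilde x\|$. The contraction estimate, with (\ref{norm}) and (\ref{small}), gives for large $K$
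\begin{equation}\label{close}
\|x^*-J\tilde x\|\le O(T\alpha^2)\|J\tilde x\|\le0.01\|J\tilde x\| .
\end{equation}

\smallskip
\noindent\emph{Step 6: the resisting oracle.}
Fix a deterministic method. One evaluation of $\phi$ evaluates each component of $\varphi$ at no more than four points. In a given stage, call a pair $(u,w)$ with $w\in\Omega_u$ \emph{touched} if the map on $z(w)$ has been evaluated at a nonzero point whose argument is in the sector of $(u,w)$. Call a line \emph{fresh} if at most $1/12$ of its pairs are touched.

A point $w$ with $w_2\ne0$ lies on exactly $P$ lines, and their sectors at $w$ are disjoint. The pairs with $w_2=0$ form a fraction $1/m$ of all pairs. So after at most $N$ evaluations, the fraction of touched pairs in each stage is at most $4N/P+1/m\le1/48$. All lines have the same size. Hence at least three quarters of the lines of each stage are fresh.

We answer the rounds $t=1,\dots,M$ in turn. Before round $t$, the twists of the stages before $t$ have been fixed, and a line $u_t$ has been chosen that is fresh in stage $t$ with respect to the earlier rounds. This holds for $t=1$. When the points of round $t$ are announced, choose a line $u_{t+1}$ that is fresh in stage $t+1$ with respect to rounds $1,\dots,t$. By Step 3, make stage $t$ lead from $u_t$ to $u_{t+1}$, taking for $Y$ the set of those $w$ for which $(u_t,w)$ was untouched before round $t$. Answer round $t$ with the fixed maps in stages $1,\dots,t$, and with the modulus in all later stages. The maps just fixed agree with the modulus at all earlier evaluation points, so all earlier answers remain valid.

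After round $M$ the method returns a vector $x$. In each stage $t=M+2,\dots,T$ choose two different fresh lines $u_t$ and $u_t'$, and choose $u_{T+1}=u'_{T+1}$ arbitrarily. Using Step 3 on untouched pairs, complete the chain from $u_{M+1}$ once through the lines $u_t$ and once through the lines $u_t'$. Both resulting maps agree with all answers, so the method returns $x$ for both.

Let $\tilde x$ and $\tilde x'$ be the corresponding vectors from Step 4. Their squared norms are at most $2.1T\lambda_1^2$. By (\ref{lam}) and the orthonormality of the $e_u$,
\[
\|\tilde x-\tilde x'\|^2\ge2(T-M-1)(0.97\lambda_1)^2\ge1.69\,T\lambda_1^2 .
\]
Put $\Delta=2\lambda_1\sqrt{2.1T}$. The map $J$ doubles norms, so by (\ref{close}) the two exact solutions have norm at most $1.01\Delta$ and are at distance at least $0.87\Delta$. One of them is therefore at distance at least $0.43\Delta$ from $x$, which exceeds one third of its norm.
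\end{proof}

The two theorems combine as follows.

\begin{corollary}
Let $N(n,\kappa)$ be the least number of evaluations with which a deterministic method guarantees $\|x-x^*\|\le\frac13\|x^*\|$ for all complex equations {\rm(\ref{eq})} of order $n$ satisfying {\rm(\ref{ass})}. There is an absolute constant $C_1$ such that, for $\kappa\ge C_1$ and $n\ge C_1\kappa^{21}$,
\[
C_1^{-1}\kappa^{1/3}\le N(n,\kappa)\le C_1\kappa^{1/3}\ln^2(n\kappa)\ln\kappa .
\]
For real equations the corresponding number is $O(\ln(n\kappa)\ln\kappa)$.
\end{corollary}

\begin{proof}
For the upper bounds, apply Theorem~\ref{T1} with $x^{(0)}=0$ and $O(\ln\kappa)$ outer steps. For the lower bound, apply Theorem~\ref{T2} with $M=N=\lfloor(\kappa/C)^{1/3}\rfloor$. Its system has order $O(\kappa^{21})$, and it can be enlarged to order $n$ by the uncoupled equations $2x_j-|x_j|=0$.
\end{proof}

More generally, for $T\le\kappa^{1/3}$ the method of Section~\ref{S2} reaches this accuracy in $O(T\ln\kappa)$ rounds with $O(\sqrt{\kappa/T}\ln^2(n\kappa)\ln\kappa)$ evaluations. Up to logarithmic factors, this matches the bound $N^2M=\Omega(\kappa)$ that follows from Theorem~\ref{T2}.

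The proof of Theorem~\ref{T2} uses the determinism of the method, and we do not know the complexity for randomized methods. Nor do we know whether polylogarithmically many evaluations suffice over $\C$ when the norm condition in (\ref{ass}) is replaced by the spectral radius condition $\rho(|A^{-1}|)\le\eta$, which is used for the real AVE in \cite{RHF}.

\end{document}
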